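# Undecidability of Optimal Exercise for American Perpetual Options in Geometric Random Walk Models with Bounded Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

The holder of a perpetual American option must decide at each stock price whether to exercise or to wait. For calls and puts in the binomial model this decision is known in closed form. We show that no algorithm can make it in general once the walk may have finitely many step sizes. For any rational discount factor $\alpha\in(0,1)$ and lattice ratio $\varphi>1/\alpha$, we construct one risk-neutral walk by adding rare long jumps to the binomial walk. For pay-offs equal to $x(1-x)_+$ except at four fixed prices, it is undecidable from the four rational values whether to exercise at a fixed price, and also whether a critical price exists.

Conversely, for irreducible walks with bounded jumps, rational data and $\alpha<1$, we solve in closed form every problem whose pay-off is polynomial near zero and near infinity, with one exception: the lowest-order term at zero is a discounted martingale and the next term is negative. Piecewise linear pay-offs on one stock are never exceptional. On two stocks they already give an undecidable problem. The negative results concern exact decisions and do not obstruct numerical approximation.

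## 1 Introduction

Perpetual options are the standard examples of early exercise problems that can be solved exactly. Since calendar time plays no role, an exercise rule is described by a set of stock prices, and one expects to be able to find that set.

Vanderbei, Pınar and Bozkaya [23], continuing [22], find it for a stock that is multiplied by $\varphi$ or $1/\varphi$ in each period. They write the pricing problem as an infinite linear program and solve its complementary slackness conditions. The put always has a critical price. The call has one precisely when the discounted stock has negative drift.

Much work has gone into enlarging the class of exactly solvable problems. Darling, Liggett and Taylor [7] treat calls on general random walks. Lin and Yao [13] obtain one-sided solutions for increasing log-concave rewards, and Christensen and Irle [4] give a general method for finding thresholds. For Lévy processes there are results on polynomial rewards [16], two-sided problems [17], and several continuation intervals when the jumps have one sign [10]. For one-dimensional diffusions there is a general characterization of the value function [8] and an algorithm for the continuation region [6]. It is natural to ask for a general procedure of this kind for random walks, at least when there are finitely many step sizes and the pay-off is piecewise polynomial.

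In this paper we prove that no such procedure exists, and we locate the obstruction.

- Theorem 4.1 gives one risk-neutral walk, arbitrarily close to the binomial walk in total variation, for which both the exercise decision and the existence of a critical price are undecidable. The pay-off is a put paid in shares, $x(1-x)_+$, altered at four fixed prices.
- Theorem 6.1 solves the one-stock problem for irreducible walks and pay-offs with polynomial tails, outside one explicit case which we call resonant. It covers every piecewise linear pay-off. The example in Theorem 4.1 is resonant, and its walk lies on the zero-drift borderline that appears in [23] for the call.
- Theorem 7.1 shows that with two stocks the exercise decision is undecidable even for bounded piecewise linear pay-offs.

The proof of Theorem 4.1 makes the premium of the option over its pay-off carry out a computation along the price axis. Simulating machines by piecewise affine maps is a classical idea [12, 21]. It has given undecidability results for walks constrained to an orthant [11] and for signed Hawkes processes [1]. Maps built from maxima and sums can also run counter programs [2, 15]. The closest probabilistic results we know concern controlled walks with one counter, where optimal strategies can be aperiodic [3] and exact threshold questions are at least as hard as the Positivity problem for linear recurrences [18].

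Those constructions use negative coefficients, state-dependent transitions, or repeated choices between different actions. A stopping problem for a free random walk offers none of these. Its Bellman equation has a single nonnegative kernel and compares only with a fixed obstacle. We deal with the signs by keeping the data on a parabola, where equality can be tested with a tangent line. We deal with the single kernel by the familiar device of Sidon sets.

The walks we construct have extremely large jumps and are not proposed as market models. Their prices can be approximated to any accuracy by value iteration. What fails is exact solution.

Unless stated otherwise, we make the following assumptions:

1. Log-prices follow a lattice random walk with finitely many step sizes.
2. The discount factor satisfies $0<\alpha<1$, and pay-offs are nonnegative.
3. All numerical data are rational.

Section 2 collects the results we use, and Section 3 describes the model. Section 4 proves the main theorem, and Section 5 illustrates it. Sections 6 and 7 treat the solvable case and the case of two stocks.

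## 2 Background

Let $J_t$ be a Markov chain on a countable set with transition operator $P$, and let $f\ge0$ be a pay-off. In the next definition and theorem we also allow $\alpha=1$. We write $[a]_+=\max\{a,0\}$.

**Definition 2.1.** A function $w\ge0$ is *$\alpha$-excessive* if $w\ge\alpha Pw$. The *value function* and the *exercise region* are
$$v_j=\sup_\tau \mathbb E_j\big[\alpha^\tau f(J_\tau);\ \tau<\infty\big],\qquad OPT=\{j: v_j=f_j\}.$$

**Theorem 2.1.** *The value function is the least $\alpha$-excessive majorant of $f$, and $v=\max\{f,\alpha Pv\}$. The supremum may be restricted to bounded stopping times. If $\alpha<1$ and $f$ is bounded, then $v$ is the only bounded solution of this equation.*

*Proof.* See [9] or [20, Chapter 2]. The last assertion is the contraction principle. □

Our source of undecidability is the following kind of iteration.

**Definition 2.2.** A *Collatz system* consists of a modulus $q\ge2$, a set $\mathcal H\subseteq\{0,\dots,q-1\}$ of halting residues, and integers $a_r,b_r\ge0$ for $0\le r<q$. From a nonnegative integer $n=qm+r$ it halts if $r\in\mathcal H$, and otherwise moves to $G(n)=a_rm+b_r$.

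**Theorem 2.2** (Minsky [14], Conway [5]). *There are Collatz systems with arbitrarily large modulus for which it is undecidable, given $n$, whether the iteration from $n$ halts.*

*Proof.* We recall the encoding. By [14] there is a two-counter machine for which halting from a given configuration is undecidable. Assign distinct primes $\varpi_i>3$ to its control states, and encode the configuration $(i,a,b)$ as $n=2^a3^b\varpi_i$. Let $q$ be any positive multiple of $6\prod_i\varpi_i$.

The residue $r$ of $n$ determines the control state and which counters vanish. So one machine step multiplies $n$ by a positive rational $\rho_r$ whose denominator divides $q$. Then $a_r=q\rho_r$ and $b_r=r\rho_r=\rho_rn-a_rm$ are nonnegative integers. Put all residues that do not belong to a non-halting configuration into $\mathcal H$, with $a_r=b_r=0$. □

## 3 A Geometric Random Walk Model with Bounded Jumps

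Fix $\varphi>1$. The stock price in state $j\in\mathbb Z$ is $x_j=\varphi^j$. In each period the state moves from $j$ to $j+s$ with probability $p_s$, where $p_s=0$ for $|s|>R$. Thus $(Pw)_j=\sum_sp_sw_{j+s}$. The walk is *irreducible* if every state can be reached from every other. Put
$$\chi(z)=\alpha\sum_sp_sz^s,\qquad \gamma_i=\chi(\varphi^i),$$
so that $\alpha Px^i=\gamma_ix^i$. As a function of real $i$, $\gamma_i$ is convex, and $\gamma_0=\alpha<1$. Hence at most one $i\ge0$ has $\gamma_i=1$. Moreover, $\gamma_d\le1$ implies $\gamma_i<1$ for $0\le i<d$.

The walk is *risk-neutral* if $\gamma_1=1$. When $\varphi>1/\alpha$, there is a risk-neutral binomial walk, given by
$$p_1=\frac{1/\alpha-1/\varphi}{\varphi-1/\varphi}\in(0,1),\qquad p_{-1}=1-p_1 .$$
The condition $\varphi<\xi_-$ of [23] is $\gamma_1<1$ in our notation.

As for a put, a *critical state* is a state $j^*$ such that every $j\le j^*$ belongs to $OPT$.

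A pay-off has *polynomial tails* if there are polynomials $f^+$ and $f^-$ such that $f_j=f^\pm(x_j)$ whenever $\pm j$ exceeds a given bound. It is specified by that bound, the two polynomials and the finitely many remaining values. We call the problem *resonant* if
$$f^-(x)=ax^i-bx^{i'}+(\text{terms of degree}>i'),\qquad a,b>0,\quad i<i',\quad \gamma_i=1 .$$
The simplest instance is $f^-(x)=x-x^2$ with a risk-neutral walk.

## 4 Pricing and Optimal Exercise in the Resonant Case

We first reduce pricing to a translation-invariant system of inequalities. We then construct a candidate solution that runs a Collatz system, and verify that it is feasible and minimal.

### 4.1 The Inequalities for the Premium

Let the walk be risk-neutral. Set
$$h(x)=x-x^2,\qquad \Gamma=\gamma_2-1,\qquad \omega_s=\alpha p_s\varphi^{2s}.$$
Jensen's inequality gives $\gamma_2\ge1/\alpha$, so $\Gamma>0$. Choose an integer $L$ with $\varphi^{2R-L}\le1/2$, and index states by their depth $k=-L-j$.

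Let $g\ge0$ be a finitely supported sequence with $g_k=0$ for $k\le0$. Consider the bounded pay-off
$$f_j=[h(x_j)]_++\Gamma x_j^2g_k \tag{1}$$
and the system
$$u_k\ge g_k,\qquad u_k\ge\sum_s\omega_su_{k-s}-1,\qquad k\in\mathbb Z. \tag{2}$$

**Lemma 4.1.** *Suppose that (2) has a least solution $u^*$, and that $u^*_k=0$ for $k\le0$. Then*
$$v_j-f_j=\Gamma x_j^2(u^*_k-g_k)\qquad\text{for }k=-L-j\ge0 .$$

*Proof.* Since $\gamma_1=1$, we have $h-\alpha Ph=\Gamma x^2$. Therefore any function written as $w_j=h(x_j)+\Gamma x_j^2u_k$ satisfies
$$(w-\alpha Pw)_j=\Gamma x_j^2\Big(1+u_k-\sum_s\omega_su_{k-s}\Big). \tag{3}$$
Apply this to the excessive majorant $w=v$. The corresponding $u$ solves (2), so $v_j\ge h(x_j)+\Gamma x_j^2u_k^*$.

For the other direction, let $\bar h(x)=h(x)$ for $0\le x\le1/2$ and $\bar h(x)=1/4$ for $x\ge1/2$. This function is concave, dominates $[h]_+$, and vanishes at zero. Hence
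$$\alpha P\bar h(x)\le\alpha\bar h(x/\alpha)\le\bar h(x).$$
Put $w_j=\bar h(x_j)+\Gamma x_j^2u^*_k$, so that $w\ge f$.

If $j\le R-L$, then $\bar h=h$ at all states within distance $R$ of $j$, and (3) gives $w_j\ge\alpha(Pw)_j$. If $j>R-L$, then $w=\bar h$ at all those states, and the same inequality holds. Thus $v\le w$ by Theorem 2.1. For $j\le-L$ we have $\bar h=h=[h]_+$, so the two bounds agree. □

The same argument shows that the unmodified option is exercised at every price up to $1/2$.

### 4.2 A Network with Nonnegative Weights

Fix a Collatz system, a set $\mathcal S$ of *signalling* residues, and a rational $\varepsilon\in(0,1/2]$. Put
$$\Lambda=2^q,\qquad \theta=2(\Lambda^2-1),\qquad \kappa=\frac{\Lambda+1}{\Lambda},\qquad \mu_r^+=2^{-a_r},\qquad \mu_r^-=4^{-a_r}.$$
Our network has four input nodes $I_0,\dots,I_3$, a register $(F,S^+,S^-)$, and two nodes $M$ and $Z$. For each residue $r$ it also has a loop $(A_r,B_r,C_r^+,C_r^-)$ and an exit $(D_r,E_r^+,E_r^-)$.

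Each node $o$ has a value $y_t(o)$ at each stage $t\in\mathbb Z$. Stages will correspond to blocks of prices, not to trading dates. The notation $o\leftarrow\ell$ means $y_t(o)=[\ell(y_{t-1})-\theta]_+$. The rules are
$$
\begin{aligned}
A_r&\leftarrow \Lambda^2A_r+4^rS^-+(\theta+2-4^r)F,\\
B_r&\leftarrow \Lambda B_r+(\Lambda^2-1)A_r+\kappa2^{r+1}S^++\kappa4^rS^-+(\theta-\kappa4^r)F,\\
C_r^\pm&\leftarrow \mu_r^\pm C_r^\pm+(\Lambda^2-\mu_r^\pm)A_r+4^rS^-+(\theta+2\pm1-4^r)F,\\
D_r&\leftarrow A_r+(\theta/\kappa)B_r,\\
E_r^\pm&\leftarrow C_r^\pm+(\theta/\kappa)B_r,\\
F&\leftarrow(\theta+1)\Big(I_0+\sum_{r\notin\mathcal H}D_r\Big),\\
S^+&\leftarrow\theta I_0+I_1+\sum_{r\notin\mathcal H}\big(2^{-b_r}E_r^++(\theta-2^{-b_r})D_r\big),\\
S^-&\leftarrow\theta I_0+I_2+\sum_{r\notin\mathcal H}\big(4^{-b_r}E_r^-+(\theta+1-4^{-b_r})D_r\big),\\
M&\leftarrow\theta I_0+I_3+(\theta+1)M .
\end{aligned}\tag{4}
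$$
The node $Z$ also looks one stage ahead:
$$y_t(Z)=\big[\theta y_{t-1}(M)+H_{t-1}+\varepsilon y_{t+1}(Z)-\theta\big]_+,\qquad H_t=\sum_{r\in\mathcal S}y_t(D_r). \tag{5}$$
Its role is to collect signals from all stages in one place, as the initial gadget in [18] does.

Since $4^r\le\Lambda^2/4$ and $\kappa\le5/4$, every coefficient of a node in (4) and (5) is positive. We regard these coefficients as weights of directed edges. The edge from $Z$ to itself has *delay* $-1$, and every other edge has delay $1$.

Given an integer $n\ge0$ and $\eta\in\{0,1\}$, prescribe the inputs
$$(I_0,I_1,I_2,I_3)=(1,\ 2^{-n},\ 1-4^{-n},\ \eta)$$
at stage $0$, and zero at all other stages. Let the non-input nodes vanish for $t\le0$. Then (4) determines every node other than $Z$. In particular, $y_t(M)=\eta$ for $t\ge1$.

We say that the network *holds* an integer $n$ if its register is $(1,2^{-n},1-4^{-n})$ and all loops and exits vanish. At stage $1$ it holds the given integer.

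**Lemma 4.2.** *Suppose the network holds $n=qm+r_0$, with $0\le r_0<q$, at stage $t\ge1$. During stages $t+1,\dots,t+m+2$ the register vanishes. The only nonzero exit in these stages is exit $r_0$ at stage $t+m+2$, where $D_{r_0}=1$.*

*If $r_0\notin\mathcal H$, the network holds $G(n)$ at stage $t+m+3$. Otherwise the register, loops and exits vanish from that stage on. All these nodes take values in $[0,3]$.*

*Proof.* For $\sigma>0$ and an integer $i\ge0$, define
$$\mathcal L_r(\sigma,i)=\big(2-\sigma^2,\ \ \kappa\sigma(2-\sigma),\ \ 2-\sigma^2+(\mu_r^+)^i,\ \ 2-\sigma^2-(\mu_r^-)^i\big).$$
All four entries lie in $[0,3]$ when $\sigma\le1$, and all four are nonpositive when $\sigma\ge2$. We only use integer powers of $2$ for $\sigma$. Taking positive parts therefore either preserves the whole vector or erases it.

If the network holds $n$, substitution in (4) shows that the next value of loop $r$, before taking positive parts, is $\mathcal L_r(2^{r-n},0)$.

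If the register vanishes and loop $r$ equals $\mathcal L_r(\sigma,i)$, its next value before taking positive parts is $\mathcal L_r(\Lambda\sigma,i+1)$. Indeed,
$$\Lambda^2(2-\sigma^2)-\theta=2-(\Lambda\sigma)^2,$$
$$\Lambda\kappa\sigma(2-\sigma)+(\Lambda^2-1)(2-\sigma^2)-\theta=\kappa\Lambda\sigma(2-\Lambda\sigma),$$
and the expression for $C_r^\pm$ is $\mu_r^\pm(C_r^\pm-A_r)+\Lambda^2A_r-\theta$. A zero loop stays zero while the register vanishes.

Next consider the exits. When loop $r$ equals $\mathcal L_r(\sigma,i)$, we have
$$(\theta/\kappa)B_r-\theta=-\theta(1-\sigma)^2 .$$
For $\sigma\le1/2$ this is at most $-\theta/4<-3$, so the exit vanishes at the next stage. It also vanishes after a zero loop. For $\sigma=1$ the exit becomes
$$(D_r,E_r^+,E_r^-)=(1,\ 1+2^{-a_ri},\ 1-4^{-a_ri}). \tag{6}$$

We claim that, for $0\le i\le m+1$, the register vanishes at stage $t+1+i$, and loop $r$ equals $\mathcal L_r(2^{r+qi-n},i)$ if $r+qi\le n$ and zero otherwise. This follows by induction on $i$ from the preceding computations. The equation $r+qi=n$ holds only for $(r,i)=(r_0,m)$, so no exit is nonzero before stage $t+m+2$, and the register stays zero through that stage.

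At stage $t+m+2$ all loops vanish, and exit $r_0$ is given by (6) with $i=m$. If $r_0\notin\mathcal H$, the register rules then produce $(1,2^{-G(n)},1-4^{-G(n)})$. Otherwise they produce zero. In both cases the loops and exits vanish at stage $t+m+3$. □

In particular $H_t\in\{0,1\}$. We complete the candidate by setting
$$y_t(Z)=0\quad(t\le1),\qquad y_t(Z)=\eta\sum_{i\ge0}\varepsilon^iH_{t-1+i}\quad(t\ge2). \tag{7}$$
These values lie in $[0,2]$ and satisfy (5) for every $t$.

**Lemma 4.3.** *Let $y'\ge0$ dominate the prescribed inputs and satisfy (4) and (5) with "$\ge$" in place of equality. Then $y'\ge y$.*

*Proof.* For nodes other than $Z$, use induction on $t$ and the positivity of the weights. For $Z$, only the case $\eta=1$, $t\ge2$ needs proof. There $y'_t(Z)\ge H_{t-1}+\varepsilon y'_{t+1}(Z)$. Iterating shows that $y'_t(Z)$ dominates every partial sum in (7). □

### 4.3 Placing the Network on the Price Lattice

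In (2) the same weights act at every state. We must therefore arrange that a weight has no effect where it is not intended to act.

Assume $\varphi>1/\alpha$ and put $\beta=1/(2\varphi^2)$. Assume also that $q$ is large enough that $\theta\ge24/\beta$. Give each non-input node the *scale* $1/\theta$. Give $I_0$ the scale $\beta$, and give $I_1,I_2,I_3$ the scale $\beta/8$.

Form a graph with one vertex for each input and $K\ge2$ copies of every other node. Replace each edge of weight $W$ as follows, keeping its delay.

- If its source is not an input, join copy $i$ of the source to copy $i'$ of the target for all $i\ne i'$, with weight $W/(K-1)$.
- If its source is an input of scale $\beta'$, join that input to every copy of the target, with weight $W/(\theta\beta')$.

Choose $K$ so that every weight of the first kind is at most $1/4$, for all $\varepsilon\le1/2$. The new graph has no edge from a vertex to itself, and at most one edge for each ordered pair of vertices.

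For a vertex $o$, let $\hat y_t(o)$ be the value of its node multiplied by its scale. These numbers satisfy the network equations of the new graph with threshold $1$ in place of $\theta$. They are at most $\beta/8$, except at $I_0$, where they are at most $\beta$. Moreover, for every edge $c\to c'$,
$$(\text{weight of }c\to c')\cdot\hat y_t(o)\le\tfrac14\qquad\text{for all }t\text{ and all }o\ne c. \tag{8}$$
For non-input sources this follows from the choice of $K$. For the source $I_0$, the product is at most $(2/\beta)(\beta/8)$. For the other inputs it is at most $8/\theta$.

Number the vertices $1,\dots,V$, and put $\pi_o=10^o$. Let $N\ge10^{V+2}$ be a multiple of $10$. Decimal expansions give the following Sidon property:

> Two sums of at most three numbers $\pi_o$ are congruent modulo $N$ only if they have the same summands, counted with multiplicity.

To an edge $c\to c'$ of delay $d$ assign the *long step*
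$$s=dN+\pi_{c'}-\pi_c .$$
Distinct edges receive distinct steps, by the Sidon property. Let $\omega_s$ be the weight of the edge, and set $p_s=\omega_s/(\alpha\varphi^{2s})$. The only other steps are $\pm1$. Their probabilities are determined by
$$\sum_sp_s=1,\qquad \alpha\sum_sp_s\varphi^s=1. \tag{9}$$

We must check that $p_{\pm1}>0$. For edges of delay $1$, the weights do not depend on $N$, so $p_s(1+\varphi^s)\to0$ as $N\to\infty$. Once $N$ is fixed, the same quantity for edges of delay $-1$ tends to zero with $\varepsilon$. Taking first $N$ large and then $\varepsilon$ small, we make the solution $p_{\pm1}$ of (9) as close as we wish to the risk-neutral binomial probabilities.

We thus obtain an irreducible risk-neutral walk with rational probabilities, arbitrarily close to the binomial walk in total variation. It does not depend on $n$ or $\eta$. Its unit steps satisfy $\omega_1+\omega_{-1}\le\varphi^2$.

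Our candidate solution of (2) is
$$u^*_k=\begin{cases}\hat y_t(o)&\text{if }k=tN+\pi_o,\\ 0&\text{if }k\text{ is not of this form.}\end{cases} \tag{10}$$
Let $g_k=u^*_k$ at the four positions $k=\pi_{I_0},\dots,\pi_{I_3}$, and $g_k=0$ elsewhere. Both sequences vanish for $k\le0$.

**Lemma 4.4.** *The sequence $u^*$ is the least solution of (2).*

*Proof.* We first check feasibility at $k=tN+\pi_o$. The unit steps contribute nothing, because $u^*$ is supported on multiples of $10$. The step of an edge $c\to c'$ can contribute only if $\pi_o+\pi_c\equiv\pi_{c'}+\pi_{o'}\pmod N$ for some vertex $o'$. Since $c\ne c'$, the Sidon property forces $o=c'$ and $o'=c$, and then $k-s=(t-d)N+\pi_c$.

Hence $\sum_s\omega_su^*_{k-s}$ is exactly the weighted sum over the edges entering $o$. At a non-input vertex, (2) follows from the network equation. At an input vertex the sum is zero and $u^*_k=g_k$.

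Now suppose that $k$ is not congruent to any $\pi_o$. The step of an edge $c\to c'$ can contribute only if
$$k\equiv\pi_o+\pi_{c'}-\pi_c\pmod N$$
for some vertex $o$, and necessarily $o\ne c$. If $(o_1,c_1',c_1)$ is another such triple, then $\{o,c',c_1\}=\{o_1,c_1',c\}$ as multisets. Since $c\notin\{o,c'\}$, we get $c=c_1$ and $\{o,c'\}=\{o_1,c_1'\}$.

So at most two long steps contribute, and by (8) each contributes at most $1/4$. The unit steps contribute at most $\varphi^2\beta=1/2$. The total is at most $1$, and $u^*_k=0$ is feasible.

Finally, let $u$ be any solution of (2), so that $u\ge0$. For each node, define $y'_t$ as the minimum of $u_{tN+\pi_o}$ over its copies $o$, divided by its scale. Keep in (2) only the terms belonging to edges that enter $o$. The resulting inequalities show that $y'$ satisfies the hypotheses of Lemma 4.3. Thus $y'\ge y$, and $u\ge u^*$. □

We can now prove the main result.

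**Theorem 4.1.** *Let $\alpha\in(0,1)$ and $\varphi>1/\alpha$ be rational, and let $\delta>0$. There exist an irreducible risk-neutral walk and states $j_0,j_1,j_2,j_3,j_\circ$ with the following properties. The step law is rational, finitely supported, and within total variation distance $\delta$ of the risk-neutral binomial law. For the pay-offs*
$$f_j=x_j[1-x_j]_++\sum_{i=0}^3\lambda_i\mathbf 1_{\{j=j_i\}},\qquad \lambda\in\mathbb Q_{\ge0}^4,$$

*(a) no algorithm decides from $\lambda$ whether $j_\circ\in OPT$;*

*(b) no algorithm decides from $\lambda$ whether a critical state exists;*

*(c) there is no total computable function $B$ such that, whenever a critical state exists, one exists with $j^*\ge-B(\lambda)$.*

*Proof.* Take a system from Theorem 2.2 with $\theta\ge24/\beta$, let $\mathcal S=\mathcal H$, and construct the walk as above. Put $j_i=-L-\pi_{I_i}$. The pay-off (1) then has the stated form, with $\lambda$ computable from $(n,\eta)$. By Lemmas 4.1 and 4.4, for $j\le-L$,
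$$j\notin OPT\iff -L-j=tN+\pi_o\ \text{ for a non-input vertex }o\text{ with }\hat y_t(o)>0. \tag{11}$$

For (a), take $\eta=1$ and $j_\circ=-L-2N-\pi_o$, where $o$ is a copy of $Z$. By Lemma 4.2 and (7), $y_2(Z)>0$ exactly when the iteration from $n$ halts. So $j_\circ\in OPT$ exactly when it does not halt.

For (b), take $\eta=0$, so that $M$ and $Z$ vanish identically. If the iteration halts, the whole network vanishes from some stage on, and a critical state exists. Otherwise $y_t(F)=1$ for infinitely many $t$, and by (11) there is none.

For (c), keep $\eta=0$. By (11), such a function $B$ would give a computable bound on the last stage at which $F=1$ in a halting run. It would therefore bound the number of iterations, and halting would be decidable. □

In financial terms, the four modifications are butterfly spreads. If the walk is allowed to depend on the input, one butterfly suffices. To see this, delete $I_1,I_2,I_3$ and add their prescribed values to the weights of the corresponding edges from $I_0$. Those weights remain at most $\theta+1$, so the estimates are unchanged.

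## 5 Illustrations

We first follow one round of Lemma 4.2 in the small case $q=2$, where $\Lambda=4$, $\theta=30$ and $\kappa=5/4$. Suppose that the network holds $n=3$ at stage $1$.

| Stage | $(A_0,B_0)$ | $(A_1,B_1)$ | $(D_0,D_1)$ |
|---|---|---|---|
| 2 | $(127/64,\ 75/256)$ | $(31/16,\ 35/64)$ | $(0,0)$ |
| 3 | $(7/4,\ 15/16)$ | $(1,\ 5/4)$ | $(0,0)$ |
| 4 | $(0,0)$ | $(0,0)$ | $(0,1)$ |

Both loops run and both disappear by themselves. Only the loop of the correct residue produces an output. No node ever has to switch another one off, which is why positive weights suffice.

The construction also gives individual options whose solution has no formula of the kind found in [23].

**Corollary 5.1.** *For rational $\alpha\in(0,1)$ and $\varphi>1/\alpha$, there are a risk-neutral walk with bounded jumps and a finite modification of $x[1-x]_+$, both with rational data, for which some $v_j$ is transcendental and $OPT$ is not eventually periodic as $j\to-\infty$.*

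*Proof.* Use $G(n)=3n$ with a large modulus $q$, no halting residues, and all residues signalling. Start from $n=q$ with $\eta=1$, and let $1/\varepsilon$ be a large integer.

By Lemma 4.2, $F$ is nonzero exactly at the stages $t_0=1$ and $t_{i+1}=t_i+3^i+3$. By (11), the complement of $OPT$ meets one arithmetic progression below $-L$ in an infinite set with unbounded gaps. This excludes eventual periodicity.

By (7), $y_2(Z)=\sum_{i\ge1}\varepsilon^{t_i-2}$, and $t_{i+1}/t_i\to3$. This number is irrational, because its expansion in base $1/\varepsilon$ is not eventually periodic. Its partial sums give infinitely many rationals $a/b$ within $b^{-5/2}$ of it. Roth's theorem [19] allows only finitely many such approximations to an algebraic irrational. So $y_2(Z)$ is transcendental, and by Lemma 4.1 so is the corresponding price. □

A change of numeraire gives a statement about the ordinary put in the undiscounted setting of [7].

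**Corollary 5.2.** *For $\alpha=1$ and any rational $\varphi>1$, there is a walk with a finitely supported rational step law for which (a)–(c) of Theorem 4.1 hold with $[1-x]_+$ in place of $x[1-x]_+$. This walk is not risk-neutral.*

*Proof.* Take the walk of Theorem 4.1 for some rational discount factor $\alpha_0\in(1/\varphi,1)$, and put $\tilde p_s=\alpha_0p_s\varphi^s$. This is a probability law. A function $w$ is $\alpha_0$-excessive for $p$ exactly when $w/x$ is $1$-excessive for $\tilde p$. By Theorem 2.1, the two problems with pay-offs $f$ and $f/x$ have the same exercise region. Finally, $\sum_s\tilde p_s\varphi^s=\gamma_2>1$. □

## 6 The Non-Resonant Case

We return to $\alpha<1$ and show that resonance is the only obstruction for one stock. As in [23], we solve a difference equation where waiting is optimal. The remaining states form a finite problem.

**Theorem 6.1.** *Let the walk be irreducible with bounded jumps, let $f\ge0$ have polynomial tails, and let all data be rational. Suppose the problem is not resonant. Let $d=\deg f^+$, with $d=0$ if $f^+=0$.*

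*If $\gamma_d>1$, then $v\equiv\infty$. Otherwise every $v_j$ is a real algebraic number and $OPT$ is a finite union of intervals of integers. On each of two half-lines outside a finite interval, either $v=f$, or $v_j$ is a linear combination with algebraic coefficients of terms $j^lz^j$ with $\chi(z)=1$. An algorithm computes $OPT$, these formulas and the remaining values exactly.*

*Proof.* If $\gamma_d>1$, then $f\ge ax^d-C$ for some $a>0$ and $C$. Hence $\alpha^t\mathbb E_jf(J_t)\to\infty$. If $\gamma_d\le1$, then $C(1+x^d)$ is an excessive majorant of $f$ for a computable $C$, and so it bounds $v$. We assume this from now on.

Put $u=v-f$ and $\ell=f-\alpha Pf$. The Bellman equation becomes
$$u=[\alpha Pu-\ell]_+ . \tag{12}$$
On the two tails, $\ell$ agrees with the polynomials $\ell^\pm(x)=\sum_i(1-\gamma_i)f_i^\pm x^i$, where $f_i^\pm$ are the coefficients of $f^\pm$. If $\ell^\pm\ne0$, let $cx^i$ be its dominant term. This is the highest term for the right tail and the lowest for the left tail.

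We claim that $c>0$ implies $\gamma_i<1$. On the right, $\gamma_i\le1$ because $i\le d$, and $\gamma_i\ne1$ because $c\ne0$. On the left, suppose that $c>0$ and $\gamma_i>1$. Then $f_i^-<0$. Since $f\ge0$, the lowest term of $f^-$ is positive and has degree below $i$. Every term of $f^-$ of degree $i_0<i$ is absent from $\ell^-$, so it has $\gamma_{i_0}=1$. There is at most one such degree. The problem would then be resonant, and the claim follows.

Compute $k_0\ge R$ such that, for $\pm j>k_0$, we have $\ell_j=\ell^\pm(x_j)$, and also $\ell_j/(cx_j^i)\ge1/2$ when $\ell^\pm\ne0$. For $k\ge k_0$, start the walk in the tail $\{\pm j>k\}$ and let $T$ be its exit time, with $\alpha^\infty=0$. For bounded $\tau$, excessivity of $v$ and Dynkin's formula give
$$\mathbb E_j\alpha^\tau f(J_\tau)\le f_j-\mathbb E_j\sum_{t<\tau\wedge T}\alpha^t\ell(J_t)+\mathbb E_j\big[\alpha^Tu(J_T);\,T\le\tau\big]. \tag{13}$$

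*Tails with $c>0$.* Take $k=k_0$. Then (13) gives $u_j\le C_1\mathbb E_j\alpha^T$ with $C_1$ computable. Choose a rational $z>0$ with $\chi(z)\le1$, taking $z<1$ for the right tail and $z>\varphi^i$ for the left tail. This is possible because $\chi(1)<1$ and, by the claim, $\chi(\varphi^i)<1$.

The process $\alpha^tz^{J_t}$ is a supermartingale, so $\mathbb E_j\alpha^T\le z^{j\mp k_0}$. Hence $\alpha(Pu)_j\le C_2z^j$ for $\pm j>k_0+R$, with $C_2$ computable. Since $z^j/x_j^i\to0$ geometrically along the tail, (12) gives $u_j=0$ beyond a computable point. Choose $k_1\ge k_0$ so that $u$ vanishes on $\{\pm j>k_1\}$ for each tail of this kind.

*Tails with $c<0$ or $\ell^\pm=0$.* Take $k=k_1$. Here $\ell\le0$ on the tail, and
$$u_j=-\mathbb E_j\sum_{t<T}\alpha^t\ell(J_t)+\mathbb E_j\big[\alpha^Tu(J_T)\big].$$
The inequality "$\le$" follows from (13). The reverse follows from $v_j\ge\mathbb E_j\alpha^{T\wedge n}v(J_{T\wedge n})$, Dynkin's formula for $f$, and monotone convergence.

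Let $\psi$ be the polynomial $f^\pm$ with its martingale term removed, if it has one. Then $\psi-\alpha P\psi=\ell^\pm$. Also $\mathbb E_j[\alpha^n|\psi(x_{J_n})|;\,T>n]\to0$. On the left this holds because $\psi$ is bounded there, and on the right because each power in $\psi$ has $\gamma_i<1$. Dynkin's formula for $\psi$ now yields
$$u_j+\psi(x_j)=\sum_{j'}\Phi(j,j')\big(u_{j'}+\psi(x_{j'})\big),\qquad \Phi(j,j')=\mathbb E_j[\alpha^T;\,J_T=j']. \tag{14}$$
The states $j'$ lie in $[-k_1,k_1]$. By Appendix A, each $\Phi(\cdot,j')$ is a computable combination of terms $j^lz^j$ with $\chi(z)=1$. Since $v_j=u_j+\psi(x_j)+(f^\pm-\psi)(x_j)$, the value function has the stated form on this tail.

*The finite problem.* In the equations (12) with $|j|\le k_1$, replace each tail value by zero or by its expression from (14). We obtain a finite system
$$u=[Qu+b]_+$$
with computable real algebraic entries. Here $Q\ge0$ has row sums at most $\alpha$, because $\sum_{j'}\Phi(j,j')\le1$. The system is a contraction and has a unique solution. We find it exactly by trying each possible support, solving a nonsingular linear system, and checking signs. All $v_j$ are therefore computable algebraic numbers.

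It remains to describe $OPT$. A tail with $c>0$ lies in $OPT$. A tail with $c<0$ is disjoint from it, by (12).

On a tail with $\ell^\pm=0$ we have $u=\alpha Pu$ and $u\ge0$. A zero of $u$ in the tail thus forces a zero at each state reachable in one step. By irreducibility we can find paths from $0$ to $1$ and from $0$ to $-1$, contained in some interval $[-R',R']$. For $\pm j>k_1+R'$, it follows that $u_j=0$ implies $u_{j-1}=u_{j+1}=0$. So $u$ vanishes everywhere or nowhere on that half-line, and one evaluation decides which. □

A piecewise linear pay-off is never resonant, since resonance would require $i=0$ and $\gamma_0=\alpha=1$. Theorem 6.1 thus covers every nonnegative finite combination of cash, calls, puts and digitals. Theorem 4.1 shows that degree one cannot be replaced by degree two in this statement, and Corollary 5.2 shows that $\alpha<1$ cannot be dropped.

## 7 The Case of Two Stocks

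Let two stocks have prices $(\varphi^i,\varphi^j)$, where $(i,j)$ follows a random walk on $\mathbb Z^2$. The second coordinate can now label the nodes of the network, and the threshold can be supplied by an additional node. No quadratic term is needed.

**Theorem 7.1.** *Let $\alpha\in(0,1)$ and $\varphi>1/\alpha$ be rational. There exist a walk on $\mathbb Z^2$ with a finitely supported rational step law under which both discounted prices are martingales, a bounded piecewise linear pay-off depending only on the second price, and five states, with the following property. Given rational values in $[0,1]$ that replace the pay-off at these five states, it is undecidable whether exercise is optimal at a certain fixed state.*

*Proof.* Take the network of Section 4.2 for a system from Theorem 2.2, with $\mathcal S=\mathcal H$, $\eta=1$ and $\varepsilon=\rho^2$. Here $\rho>0$ is a small rational.

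Add an input $I_4$ that equals $-1$ at stage $-1$ and zero otherwise. Add a non-input node $O$ with the linear rule
$$y_t(O)=y_{t-1}(O)+y_{t-1}(I_4),$$
and let $y_t(O)=-1$ for $t\ge0$ and $y_t(O)=0$ for $t<0$. In every rule of (4) and (5), replace the term $-\theta$ by $\theta y_{t-1}(O)$. The previous values still solve the equations. Nothing changes for $t\ge1$, and for $t\le0$ all terms in those rules vanish.

Take two copies of each non-input node. Replace each edge between non-input nodes by the two edges that join copies with different indices. Join each input to both copies of its targets. Keep all weights and delays. As before, number the vertices and put $\pi_o=10^o$.

Place vertex $o$ at stage $t$ at the state $(-t,\pi_o)$. For an edge $e:c\to c'$ of weight $W$ and delay $d$, introduce the step $(d,\pi_c-\pi_{c'})$ with probability $p_e=\rho^dW/\alpha$. All these probabilities are $O(\rho)$.

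The remaining steps are $(\pm1,\pm1)$. Normalization and the two martingale conditions are three independent linear equations for their four probabilities. At $\rho=0$, independent risk-neutral binomial walks give a positive solution. A positive rational solution therefore exists for small $\rho$.

By the Sidon property, the only steps from the row of a vertex $o$ that land in a vertex row are those of edges entering $o$. The step of such an edge leads from $(-t,\pi_o)$ to its source at stage $t-d$.

Put $\bar v_o=(1+\alpha)/2$ for inputs. For the other vertices define $\bar v_o$ by
$$\bar v_o=\alpha-\sum_{e:\,c\to o}\alpha p_e(1-\bar v_c).$$
For small $\rho$ this linear system has a unique solution, which is rational and equals $\alpha+O(\rho)$. Define
$$w(-t,\pi_o)=\bar v_o+\rho^{t+2}y_t(o),$$
and let $w=1$ outside the vertex rows. Since $y_t=0$ for $t<-1$, the last term is at most $3\rho$ in absolute value. For small $\rho$, independently of $n$, we have $0\le w\le1$ everywhere and $w>\alpha$ on the input rows.

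Let $f=1$ outside the vertex rows, $f=w$ on the input rows, $f=0$ on the two rows of $O$, and $f=\bar v_o$ on each remaining row. Except at five states, $f$ depends only on the second price, and it can be interpolated linearly in that price. Only the values at those five states can depend on $n$.

We check that $w=\max\{f,\alpha Pw\}$. Outside the vertex rows and on the input rows, $\alpha Pw\le\alpha<f=w$. On every other row,
$$(\alpha Pw)(-t,\pi_o)=\bar v_o+\rho^{t+2}\sum_{e:\,c\to o}W_e\,y_{t-d_e}(c).$$
On the rows of $O$ this equals $w$, which is at least $f=0$. On the remaining rows, taking the maximum with $\bar v_o$ reproduces the network rule.

By Theorem 2.1, $w=v$. Let $o$ be a copy of $Z$. Exercise at $(-2,\pi_o)$ is optimal exactly when $y_2(Z)=0$, that is, exactly when the iteration from $n$ does not halt. □

## 8 Conclusions

For one stock following an irreducible walk with bounded jumps, with rational data and $\alpha<1$, the closed-form solution of the binomial call and put extends to every non-resonant pay-off with polynomial tails. It cannot extend to all resonant pay-offs. For one fixed risk-neutral walk, four butterflies added to a put paid in shares make both the exercise decision and the existence of a critical price undecidable. With two stocks, the exercise decision is undecidable even for bounded piecewise linear pay-offs. We have not tried to minimize the size of the jumps, and we do not know the smallest jump range for which the one-stock problem is undecidable.

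## References

[1] B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.

[2] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *Proceedings of ICALP*, 2019.

[3] N. Berger, N. Kapur, L. J. Schulman, and V. V. Vazirani. Solvency games. In *Proceedings of FSTTCS*, 2008.

[4] S. Christensen and A. Irle. A general method for finding the optimal threshold in discrete time. arXiv:1710.08250, 2017.

[5] J. H. Conway. Unpredictable iterations. In *Proceedings of the 1972 Number Theory Conference*, Boulder, 49–52, 1972.

[6] F. Crocce and E. Mordecki. An algorithm to solve optimal stopping problems for one-dimensional diffusions. arXiv:1909.10257, 2019.

[7] D. Darling, T. Liggett, and H. Taylor. Optimal stopping for partial sums. *Annals of Mathematical Statistics*, 43:1363–1368, 1972.

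[8] S. Dayanik and I. Karatzas. On the optimal stopping problem for one-dimensional diffusions. *Stochastic Processes and their Applications*, 107:173–212, 2003.

[9] E. B. Dynkin and A. A. Yushkevich. *Markov Processes: Theorems and Problems*. Plenum Press, 1969.

[10] M. Egami and T. Koike. A potential-theoretic approach to optimal stopping in a spectrally Lévy model. arXiv:2506.10538, 2025.

[11] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 27:272–293, 2002.

[12] P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 132:113–128, 1994.

[13] Y.-S. Lin and Y.-C. Yao. One-sided solutions for optimal stopping problems with logconcave reward functions. arXiv:1710.04339, 2017.

[14] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

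[15] M. Moosbrugger. Positivity is undecidable for polynomial maps. arXiv:2612.22225, 2026.

[16] E. Mordecki and Y. Mishura. Optimal stopping for Lévy processes with polynomial rewards. arXiv:1507.06258, 2015.

[17] E. Mordecki and F. Oliú Eguren. Two-sided optimal stopping for Lévy processes. arXiv:1912.08171, 2019.

[18] J. Piribauer and C. Baier. Positivity-hardness results on Markov decision processes. *TheoretiCS*, article 9, 2024.

[19] K. F. Roth. Rational approximations to algebraic numbers. *Mathematika*, 2:1–20, 1955.

[20] A. N. Shiryaev. *Optimal Stopping Rules*. Springer, 1978.

[21] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.

[22] R. J. Vanderbei and M. Ç. Pınar. Pricing American perpetual warrants by linear programming. *SIAM Review*, 51:767–782, 2009.

[23] R. J. Vanderbei, M. Ç. Pınar, and E. B. Bozkaya. Discrete-time pricing and optimal exercise of American perpetual warrants in the geometric random walk model. Manuscript dated August 13, 2012.

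## A Bounded solutions of the difference equation on a half-line

Let $r_-\ge1$ and $r_+\ge1$ be the sizes of the largest downward and upward steps of an irreducible walk. The polynomial $z^{r_-}(1-\chi(z))$ has degree $r_-+r_+$ and does not vanish at zero. On the unit circle $|\chi(z)|\le\alpha<1$. By Rouché's theorem, the polynomial has $r_-$ roots inside the circle and $r_+$ roots outside it, counted with multiplicity.

Consider the equation $w_j=\alpha(Pw)_j$ for $j>k$, with boundary values at the $r_-$ states $k-r_-+1,\dots,k$. Take the sequences $j^lz^j$, where $z$ is a root inside the circle and $0\le l$ is less than its multiplicity. They are $r_-$ linearly independent bounded solutions.

A bounded solution with zero boundary values satisfies $\sup|w|\le\alpha\sup|w|$, so it vanishes. The map from the span of these sequences to their boundary values is therefore injective, and hence bijective. Consequently every bounded solution lies in this span, and its coefficients solve a nonsingular linear system with algebraic matrix.

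The function $\Phi(\cdot,j')$ in (14) is the bounded solution whose boundary values are the indicator of $j'$. Its coefficients are thus algebraic and can be computed exactly. The left half-line is treated in the same way, using the $r_+$ roots outside the unit circle.
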